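# Optimal Rates for Stochastic Convex Optimization with $k$-wise Independent Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax excess risk of stochastic convex optimization is determined, up to universal constants, when the $n$ training samples are only $k$-wise independent. For convex Lipschitz losses on the unit ball, it is shown to be of order $\min\{k^{-1/2},n^{-1/4}\}$ for all $2\le k\le n$. Accuracy $\varepsilon$ therefore requires $\Theta(\varepsilon^{-2})$ samples if $k\ge\varepsilon^{-2}$, but $\Theta(\varepsilon^{-4})$ samples as soon as $k$ is below a small constant multiple of $\varepsilon^{-2}$. In the latter range, $k$-wise independence is worth no more than pairwise independence. The lower bound holds for every learning algorithm, under exact $k$-wise independence, in dimension $O(\varepsilon^{-4}\log(1/\varepsilon))$. Matching bounds are also derived for smooth losses and for strongly convex losses. Finally, it is shown that the rate $n^{-1/2}$ is recovered from $O(\log\log n)$ mutually independent blocks, each of which is only pairwise independent.

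## I. Introduction

Stochastic convex optimization is a basic model of learning in high dimension. With $n$ independent samples, a convex Lipschitz risk can be minimized to accuracy $O(n^{-1/2})$, regardless of the number of parameters [1]. This holds even though the empirical risk need not converge uniformly [2], [3]. The known proofs use martingale or stability arguments, and both require each sample to be independent of many other samples taken together.

The assumption of independence is commonly relaxed in two ways. The first allows a sample to depend weakly on the whole past, or on all the other samples. Optimal rates are known in this sense for convex optimization with mixing data [4], and for uniform convergence under Dobrushin's condition [5], [6]. The second requires exact independence, but only among any $k$ samples at a time. This is the guarantee obtained when samples are selected by a $k$-wise independent hash function [7], and it is all that an analysis based on moments of order $k$ can use. It suffices for Chernoff bounds down to probability $e^{-\Omega(k)}$ [8], and hence for learning a finite class of size $e^{O(k)}$ at the usual rate. In this paper, we determine how much independence of the second kind is needed for convex learning.

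We consider an instance space $\mathcal Z$, the Euclidean unit ball $\mathcal W\subset\mathbb R^d$, and a loss $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R$. For $\beta\in[1,\infty]$, let $\mathcal L_\beta$ be the collection of losses, in all dimensions and on all instance spaces, for which every $\ell(\cdot,z)$ is convex and 1-Lipschitz and has a $\beta$-Lipschitz gradient. The value $\beta=\infty$ means that no smoothness is required. The population risk under a distribution $\mu$, and the empirical risk on $S=(Z_1,\dots,Z_n)$, are

$$L_\mu(w)\triangleq\mathbb E_{Z\sim\mu}[\ell(w,Z)],\qquad L_S(w)\triangleq\frac1n\sum_{i=1}^n\ell(w,Z_i).$$

Let $\mathcal Q_k(\mu)$ be the set of laws of $S$ under which any $k$ of the samples have joint law $\mu^{\otimes k}$. A learning algorithm is a randomized map $P_{W|S}$ into $\mathcal W$, which may depend on $\ell$. The *minimax excess risk* is

$$\mathcal E(n,k,\beta)\triangleq\sup_{\ell\in\mathcal L_\beta}\ \inf_{P_{W|S}}\ \sup_{\mu,\ Q\in\mathcal Q_k(\mu)}\ \mathbb E\Big[L_\mu(W)-\min_{w\in\mathcal W}L_\mu(w)\Big],$$

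where $S\sim Q$.

### Main Contributions and Related Works

We begin with the classical result for independent samples.

**Lemma 1** ([1]). *For $\ell\in\mathcal L_\infty$, averaged projected stochastic gradient descent on $n$ i.i.d. samples has expected excess risk at most $n^{-1/2}$. This order is optimal, even for linear losses.*

Applying Lemma 1 to the first $k$ samples gives $\mathcal E(n,k,\beta)\le k^{-1/2}$. A second bound comes from comparing the regularized empirical minimizer with its population counterpart. This argument needs only covariances, and it was used for support vector machines with dependent data in [9]. It gives $\mathcal E(n,k,\beta)=O(n^{-1/4})$.

Both bounds appear wasteful. The first discards $n-k$ samples, and the second ignores all independence beyond pairs. To our knowledge, no lower bound better than the i.i.d. bound $\Omega(n^{-1/2})$ was available, even for $k=2$. The exponent four does occur in lower bounds for full-batch gradient methods [10], [11] and for stochastic gradient descent without replacement [12]. Those results restrict the algorithm, and they do not bound the number of samples needed by an arbitrary learner.

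We prove that the better of the two simple bounds is always optimal for $\beta=\infty$. More generally, for all $2\le k\le n$ and $\beta\in[1,\infty]$,

$$\mathcal E(n,k,\beta)=\Theta\Big(\min\big\{k^{-1/2},\ n^{-1/4},\ (\beta/n)^{1/3}\big\}\Big).\tag{1}$$

In particular, the i.i.d. rate is guaranteed only when $k=\Omega(n)$.

Our main contribution is the lower bound. In the hard instance, a good solution is a normalized sum of directions from a large dictionary. The sampling noise is made to imitate one more direction, a *decoy*, which is penalized in the population but not in the sample. No learner can tell the decoy from the true directions, and yet any $k$ samples are exactly independent.

Several ingredients come from earlier work. Penalties along exponentially many nearly orthogonal directions were used by Feldman [3]. Our covering estimate is a variant of the soft covering lemma [13], [14], followed by a correction from approximate to exact $k$-wise independence in the spirit of [15]. It is effective because the mean of Gaussian samples, although determined by all of them, has little mutual information with any one of them; this fact was used to bound generalization error in [16]. Sets of directions are encoded by Bloom filters [17].

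Section II collects notation and standard facts. Section III gives the covering estimate, the upper bounds, and the main theorem. Section IV constructs the hard instance. Section V treats strongly convex losses and independent blocks. Routine estimates are deferred to the Appendix.

## II. Preliminaries

We write $[n]=\{1,\dots,n\}$ and $y_I=(y_i)_{i\in I}$. Norms are Euclidean, logarithms are natural unless a base is shown, and $\mathrm{TV}$ denotes total variation distance. We use the convention $1/\infty=0$.

**Lemma 2** (Gaussian concentration [18, Theorem 5.5]). *If $u\sim\mathcal N(0,1)$ and $F$ is $c$-Lipschitz, then $\mathbb E\,e^{\lambda(F(u)-\mathbb EF(u))}\le e^{\lambda^2c^2/2}$ for all real $\lambda$.*

If $p>0$ and $\log p$ is $c$-Lipschitz, then Lemma 2 with $\lambda=2$ and Jensen's inequality give

$$\mathbb E[p(u)^2]\le e^{2c^2}\,(\mathbb E[p(u)])^2.\tag{2}$$

**Lemma 3** (Orthogonal decomposition [19, Section 8.3]). *Let $Y_1,\dots,Y_n$ be independent and finitely valued. For a function $f$ of $Y$, put $f_I=\mathbb E[f\mid Y_I]$ and $f^{=J}=\sum_{I\subseteq J}(-1)^{|J\setminus I|}f_I$. Then $f_I=\sum_{J\subseteq I}f^{=J}$, and $\mathbb E[f^{=J}\mid Y_I]=0$ whenever $J\not\subseteq I$.*

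**Definition 1.** The Huber function is

$$\phi_\beta(r)\triangleq\max_{0\le p\le1/2}\Big(pr-\frac{p^2}{2\beta}\Big),\qquad r\ge0.$$

It is nondecreasing, and $0\le\phi_\beta(r)\le r/2$. Let $\mathcal C$ be a nonempty closed convex set. Then $\phi_\beta(\mathrm{dist}(\cdot,\mathcal C))$ equals $\frac12\mathrm{dist}(\cdot,\mathcal C)$ when $\beta=\infty$, and is the Moreau envelope of this function otherwise. It is therefore convex and $\frac12$-Lipschitz, with a $\beta$-Lipschitz gradient when $\beta<\infty$.

## III. Characterizing the Minimax Excess Risk

In this section, we first give a general method for constructing $k$-wise independent laws. We then prove the upper bounds and state the matching lower bound.

### A. General Covering Estimate

Consider jointly distributed random variables $U$ and $Y=(Y_1,\dots,Y_n)\in\mathcal Y^n$, where $\mathcal Y$ is finite. Suppose that the marginal law $P$ of $Y$ is a product measure. The conditional laws $P(\cdot\mid u)$ need not be product measures. For $P(y_I)>0$, define

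$$\Lambda_I(y_I,u)\triangleq\frac{P(y_I\mid u)}{P(y_I)}.$$

The next theorem shows that $U$ can be restricted to a random list of values while $k$-wise independence is retained.

**Theorem 1.** *Suppose that $\mathbb E_U[\Lambda_I(y_I,U)^2]\le K$ for all $|I|\le2k$ and all $y_I$ of positive probability. Let $\delta\in(0,1)$ and $T=(3n)^k$. Let $U_1,\dots,U_M$ be independent copies of $U$, where*

$$M\ge16K^2T^6\delta^{-4}\log\big(2T|\mathcal Y|^k/\delta\big).\tag{3}$$

*With probability at least $1-\delta$, there is a law $Q$ on $\mathcal Y^n$ that has the same $k$-dimensional marginals as $P$ and satisfies*

$$\mathrm{TV}\Big(Q,\ \frac1M\sum_{a=1}^MP(\cdot\mid U_a)\Big)\le2\delta.$$

*Proof.* We work on the support of $P$, which almost surely contains the support of every $P(\cdot\mid U_a)$. Note that $\sum_{|J|\le k}2^{|J|}\le T$. Put $\eta=\delta/(2T)$ and $\Gamma=KT/\eta$. Call a pair $(y,u)$ *good* if $\Lambda_J(y_J,u)\le\Gamma$ for all $|J|\le k$, and define the sub-probability measure

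$$\nu(y)=\frac1M\sum_{a=1}^MP(y\mid U_a)\,\mathbf 1\{(y,U_a)\text{ is good}\}.$$

We first show that the small marginals of $\nu$ are pointwise close to those of $P$. For $|I|,|J|\le k$, Bayes' rule and the Cauchy–Schwarz inequality give

$$\mathbb E\big[\Lambda_J(Y_J,U)\mid Y_{I\cup J}=y_{I\cup J}\big]=\mathbb E_U\big[\Lambda_J(y_J,U)\,\Lambda_{I\cup J}(y_{I\cup J},U)\big]\le K.$$

Average over $y_{J\setminus I}$, apply Markov's inequality, and take a union bound over $J$. This yields

$$\Pr\big((Y,U)\text{ is good}\mid Y_I=y_I\big)\ge1-TK/\Gamma=1-\eta.\tag{4}$$

The ratio $\nu(y_I)/P(y_I)$ is an average of $M$ i.i.d. terms, whose mean is the left side of (4). The $a$-th term is at most $\Lambda_I(y_I,U_a)$, and it vanishes if this quantity exceeds $\Gamma$. Hence all terms lie in $[0,\Gamma]$.

There are at most $T|\mathcal Y|^k$ pairs $(I,y_I)$ with $|I|\le k$, and $(\Gamma/\eta)^2=16K^2T^6\delta^{-4}$. By (3) and Hoeffding's inequality, with probability at least $1-\delta$,

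$$\Big|\frac{\nu(y_I)}{P(y_I)}-1\Big|\le2\eta\qquad\text{for all }|I|\le k\text{ and all }y_I.\tag{5}$$

This includes $I=\emptyset$, for which it bounds the total mass of $\nu$.

We now remove the remaining error. Assume (5), and apply Lemma 3 under $P$ to $f=\nu/P-1$. Then $f_I=\nu(y_I)/P(y_I)-1$. The function $\bar f=\sum_{|J|\le k}f^{=J}$ therefore satisfies

$$|\bar f|\le2\eta T=\delta,\qquad\mathbb E_P[\bar f\mid Y_I]=f_I\quad\text{for }|I|\le k.$$

Define

$$Q=(1-\delta)\,\nu+\big(\delta-(1-\delta)\bar f\big)P.$$

Both summands are nonnegative. For $|I|\le k$,

$$\frac{Q(y_I)}{P(y_I)}=(1-\delta)(1+f_I)+\delta-(1-\delta)f_I=1.$$

Thus $Q$ is a probability measure with the required marginals. Finally, $Q$ and $\frac1M\sum_aP(\cdot\mid U_a)$ both dominate $(1-\delta)\nu$, whose mass is at least $(1-\delta)(1-2\eta)\ge1-2\delta$. ∎

**Remark 1.** The quantity $\log K$ bounds the Rényi divergence of order two between the posterior and the prior of $U$, given any $2k$ coordinates of $Y$. The size of the list is thus governed by the information in a few samples, which can be far smaller than $I(U;Y)$.

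### B. Minimax Bound

The upper bounds rest on a standard perturbation argument (cf. [9]), which we include in the form needed here.

**Lemma 4.** *Let $\ell\in\mathcal L_\infty$, and let $S$ consist of $n$ pairwise independent samples from $\mu$. Fix $w_0$ and $\lambda>0$. Let $w_\lambda$ and $W$ minimize $L_\mu+\frac\lambda2\|\cdot-w_0\|^2$ and $L_S+\frac\lambda2\|\cdot-w_0\|^2$ over $\mathcal W$, respectively, and put $\Delta=W-w_\lambda$. Then, for some $\bar g\in\partial L_\mu(w_\lambda)$,*

$$\mathbb E\|\Delta\|^2\le\frac1{\lambda^2n},\qquad\mathbb E\langle\bar g+\lambda(w_\lambda-w_0),\Delta\rangle\le\frac1{4\lambda n}.$$

*Proof.* By optimality of $w_\lambda$, there is $\bar g\in\partial L_\mu(w_\lambda)$ such that $p=\bar g+\lambda(w_\lambda-w_0)$ satisfies $\langle p,w-w_\lambda\rangle\ge0$ on $\mathcal W$. Subdifferentiation commutes with expectation [20], so $\bar g=\mathbb E[g(Z)]$ for a selection $g(z)\in\partial\ell(w_\lambda,z)$. By pairwise independence, $\xi=\frac1n\sum_ig(Z_i)-\bar g$ satisfies $\mathbb E\|\xi\|^2\le1/n$.

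The regularized empirical risk $\Phi$ is $\lambda$-strongly convex, and $p+\xi\in\partial\Phi(w_\lambda)$. Hence

$$\Phi(W)\ge\Phi(w_\lambda)+\langle p+\xi,\Delta\rangle+\tfrac\lambda2\|\Delta\|^2,\qquad\Phi(w_\lambda)\ge\Phi(W)+\tfrac\lambda2\|\Delta\|^2.$$

Adding these gives $\langle p,\Delta\rangle+\lambda\|\Delta\|^2\le\|\xi\|\|\Delta\|$. Since $\langle p,\Delta\rangle\ge0$, we obtain $\|\Delta\|\le\|\xi\|/\lambda$. The same inequality gives $\langle p,\Delta\rangle\le\|\xi\|^2/(4\lambda)$. ∎

**Proposition 1.** *For $2\le k\le n$,*

$$\mathcal E(n,k,\beta)\le\min\big\{k^{-1/2},\ 2n^{-1/4},\ 4(\beta/n)^{1/3}\big\}.$$

*Proof.* The first term follows from Lemma 1. For the others, use Lemma 4 with $w_0=0$, and note that $L_\mu(w_\lambda)\le\min_{\mathcal W}L_\mu+\lambda/2$.

By the Lipschitz property, the expected excess risk of $W$ is at most $\lambda/2+1/(\lambda\sqrt n)$. Taking $\lambda=n^{-1/4}$ gives the second term.

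If $\beta<\infty$, then $L_\mu(W)\le L_\mu(w_\lambda)+\langle\bar g,\Delta\rangle+\frac\beta2\|\Delta\|^2$. Since $|\langle w_\lambda,\Delta\rangle|\le2$, the expected excess risk is at most

$$\frac{5\lambda}2+\frac1{4\lambda n}+\frac\beta{2\lambda^2n}.$$

For $\lambda=(\beta/n)^{1/3}$ we have $\lambda^2n\ge1$, so this is at most $4\lambda$. ∎

The following lower bound is proved in Section IV.

**Proposition 2.** *There is a universal constant $q_0$ with the following property. Let $q\ge q_0$ be an integer, let $\beta\in[1,\infty]$, and put $D=\lfloor\min\{q,\beta\sqrt q\}\rfloor$. Suppose that*

$$2\le k\le n\le qD,\qquad k\le q/2048.$$

*Then there is a loss in $\mathcal L_\beta$, on a finite instance space and in dimension $d=q^2\lceil18\log q\rceil$, for which every learning algorithm has expected excess risk at least $1/(32\sqrt{eq})$ under some $\mu$ and some $Q\in\mathcal Q_k(\mu)$.*

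**Theorem 2.** *There is a universal constant $c>0$ such that, for all $2\le k\le n$ and $\beta\in[1,\infty]$,*

$$c\rho\le\mathcal E(n,k,\beta)\le4\rho,\qquad\rho\triangleq\min\big\{k^{-1/2},\ n^{-1/4},\ (\beta/n)^{1/3}\big\}.$$

*Proof.* The upper bound is Proposition 1. For the lower bound, let $q=\lceil\max\{q_0,2048\}\,\rho^{-2}\rceil$. Then $q\ge q_0$, $k\le q/2048$, and $qD\ge\min\{q^2,\beta q^{3/2}/2\}\ge n$. Hence Proposition 2 applies. ∎

**Remark 2.** If $k\ge\varepsilon^{-2}$, then $\lceil\varepsilon^{-2}\rceil$ samples suffice for excess risk $\varepsilon$. If $2\le k<c^2\varepsilon^{-2}$, then the sample complexity is $\Theta(\min\{\varepsilon^{-4},\beta\varepsilon^{-3}\})$. The entire transition takes place within a constant factor in $k$.

## IV. A Hard Instance with a Hidden Decoy

This section proves Proposition 2. We assume throughout that $q$ is sufficiently large, and we use $\lfloor\sqrt q\rfloor\le D\le q$ and $n\le q^2$. Set

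$$s=q\lceil18\log q\rceil,\qquad d=qs,\qquad B=2q^2,$$

$$M=\big\lceil e^{d/(256D)}\big\rceil,\qquad t=\frac1{8\sqrt D},\qquad\gamma=\frac1{8\sqrt{eq}}.$$

### A. The Loss and the Populations

Index the coordinates of $\mathbb R^d$ by $[s]\times[q]$, so that they form $s$ groups of size $q$. A *tag* $x\in[q]^s$ selects the coordinate $(b,x_b)$ from each group $b$.

An *atom* is a pair $U=(u,h)$, where $u\sim\mathcal N(0,I_d)$ and $h:[q]^s\to[B]$ is an independent, uniformly random function. The *dictionary* consists of $M+D$ independent atoms $U_a=(u_a,h_a)$. We write $v_a=u_a/\sqrt d$. The dictionary is part of the loss, so it is known to the learner. One realization of it will be fixed at the end of the proof.

An instance is a triple $z=(x,y,H)$, with $x$ a tag, $y\in\{\pm1\}^s$ and $H\subseteq[B]$. With $\mathbf e_j$ denoting the standard basis vectors, define

$$g(z)=\frac1{\sqrt s}\sum_{b=1}^sy_b\,\mathbf e_{(b,x_b)},$$

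$$\mathcal C_z=\big\{w:\ \langle v_a,w\rangle\le t\ \text{ for every }a\text{ with }h_a(x)\notin H\big\},$$

$$\ell(w,z)=-\tfrac12\langle g(z),w\rangle+\phi_\beta\big(\mathrm{dist}(w,\mathcal C_z)\big).\tag{6}$$

Since $\|g(z)\|=1$, we have $\ell\in\mathcal L_\beta$. Since $0\in\mathcal C_z$, the second term of (6), which we call the *penalty*, lies in $[0,\frac12]$ on $\mathcal W$.

For a set $A$ of atoms, let

$$\theta(A)=\frac1{2\sqrt D}\sum_{a\in A}u_a,\qquad H(A,x)=\{h_a(x):a\in A\}.$$

To *round* a real number $G$ means to draw, with fresh randomness, a sign whose mean is $\frac12\sin G$.

For each $\sigma\subset[M+D]$ of size $D$, the population $\mu_\sigma$ is defined as follows.

1. Draw the tag $x$ uniformly.
2. Independently for each $b$, obtain $y_b$ by rounding a draw from $\mathcal N(\theta(\sigma)_{(b,x_b)},1)$.
3. Let $H$ be the union of $H(\sigma,x)$ and one independent uniform element of $[B]$.

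Under $\mu_\sigma$, the atoms in $\sigma$ never contribute a constraint to $\mathcal C_z$.

### B. Samples with a Decoy

Call a sequence of tags $x_1,\dots,x_n$ *regular* if every coordinate is selected by at most $4D$ of them, and any two of them agree in at most $2s/q$ groups. Regular tags are distinct. For independent uniform tags (see the Appendix),

$$\Pr(\text{the tags are not regular})\le1/q.\tag{7}$$

For a set $\tau$ of $D+1$ atoms, we define a law $R_\tau$ of the whole sample. First draw $n$ independent uniform tags. If they are not regular, set all signs to $1$ and all sets $H_i$ to $\emptyset$. Otherwise, let $I_j\subseteq[n]$ be the set of samples whose tags select coordinate $j$. Independently for each $j$, draw

$$(G_{i,j})_{i\in I_j}\sim\mathcal N\Big(\theta(\tau)_j\mathbf 1,\ \mathrm{Id}-\frac{\mathbf 1\mathbf 1^\top}{4D}\Big).\tag{8}$$

The covariance matrix is positive semidefinite because $|I_j|\le4D$. Obtain $y_{i,b}$ by rounding $G_{i,(b,x_{i,b})}$, and set $H_i=H(\tau,x_i)$.

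The law $R_\tau$ treats all atoms in $\tau$ alike. The next lemma shows that one fresh atom supplies exactly the randomness that is missing from this law, and that few samples reveal little about that atom.

**Lemma 5.** *Fix regular tags and the atoms in $\sigma$. Let $\tau$ consist of $\sigma$ and a fresh atom $U=(u,h)$, and generate $Y_i=(y_i,H_i)$, $i\in[n]$, as above. Then the $Y_i$ are independent, and $Y_i$ has law $\mu_\sigma(\cdot\mid x_i)$. Moreover, $(U,Y)$ satisfies the hypothesis of Theorem 1 with*

$$K=B^{2k}e^{2ks/D}.\tag{9}$$

*Proof.* We have $\theta(\tau)_j=\theta(\sigma)_j+u_j/(2\sqrt D)$. Averaging over $u_j$ adds $\mathbf 1\mathbf 1^\top/(4D)$ to the covariance in (8). Hence the $G_{i,j}$ are independent, with laws $\mathcal N(\theta(\sigma)_j,1)$. Since the tags are distinct, the values $h(x_i)$ are independent and uniform, and they are independent of the $G_{i,j}$. This proves the first claim.

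For the second claim, fix $I$ with $|I|\le2k$ and an outcome of $Y_I$ that has positive probability. Its conditional probability given $U$ has the form

$$\mathbf 1\{h\in\mathcal H\}\prod_jp_j(u_j).$$

Here $\mathcal H$ is the set of functions $h$ consistent with $(H_i)_{i\in I}$, and $p_j(u_j)$ is the probability of the signs that the samples in $I$ show at coordinate $j$. These factors are independent, so

$$\mathbb E_U[\Lambda_I^2]=\frac1{\Pr(h\in\mathcal H)}\prod_j\frac{\mathbb E[p_j(u_j)^2]}{(\mathbb E[p_j(u_j)])^2}.\tag{10}$$

The event $h\in\mathcal H$ is nonempty and depends on at most $2k$ values of $h$. Its probability is therefore at least $B^{-2k}$.

Let $N_j=|I\cap I_j|$. The functions $G\mapsto\log(1\pm\frac12\sin G)$ are 1-Lipschitz. Thus, for a fixed value of the centered noise in (8), the log-probability of the $N_j$ signs is $N_j/(2\sqrt D)$-Lipschitz in $u_j$. Averaging the probability over the noise preserves this property. By (2), the product over $j$ in (10) is at most $\exp\big(\sum_jN_j^2/(2D)\big)$.

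Finally, $\sum_jN_j^2$ counts the agreements between ordered pairs of tags in $I$. By regularity and $k\le q/4$,

$$\sum_jN_j^2\le2ks+(2k)^2\,\frac{2s}q\le4ks.$$

This gives (9). ∎

### C. Exact $k$-wise Independence

Let

$$\bar R_\sigma=\frac1M\sum_{a\notin\sigma}R_{\sigma\cup\{a\}}$$

be the law obtained when the decoy $a$ is drawn uniformly from the rest of the dictionary.

**Lemma 6.** *For every dictionary and every $\sigma$, one can choose $Q_\sigma\in\mathcal Q_k(\mu_\sigma)$ so that*

$$\mathbb E\big[\mathrm{TV}(Q_\sigma,\bar R_\sigma)\big]\le4/q,$$

*where the expectation is over the dictionary.*

*Proof.* Fix regular tags and the atoms in $\sigma$. The other $M$ atoms are independent copies of $U$. The Appendix verifies (3) for $K$ as in (9), $\delta=1/q$ and $|\mathcal Y|=2^{s+B}$.

By Lemma 5 and Theorem 1, the following holds with probability at least $1-1/q$ over these $M$ atoms. There is a law $Q$ of $(Y_1,\dots,Y_n)$ under which any $k$ coordinates are independent with laws $\mu_\sigma(\cdot\mid x_i)$, and which is within $2/q$ in total variation of the conditional law of $\bar R_\sigma$ given the tags.

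Define $Q_\sigma$ by first drawing independent uniform tags. If they are regular and (5) holds for these tags and this dictionary, draw $Y$ from $Q$. In all other cases, draw the $Y_i$ independently from $\mu_\sigma(\cdot\mid x_i)$.

In either case, given all the tags, any $k$ of the $Y_i$ have the product of the laws $\mu_\sigma(\cdot\mid x_i)$. Hence $Q_\sigma\in\mathcal Q_k(\mu_\sigma)$ for every dictionary. By (7), the expected distance to $\bar R_\sigma$ is at most $1/q+1/q+2/q$. ∎

### D. The Cost of the Decoy

**Lemma 7.** *For every $\sigma$ and $a\notin\sigma$, there is a quantity $\Psi(\sigma,a)$, depending on the dictionary but not on $w$, such that for all $w\in\mathcal W$,*

$$L_{\mu_\sigma}(w)-\min_{\mathcal W}L_{\mu_\sigma}\ \ge\ \Psi(\sigma,a)+\frac\gamma{\sqrt D}\Big\langle Dv_a-\sum_{a'\in\sigma}v_{a'},\ w\Big\rangle.\tag{11}$$

*Its expectation over the dictionary is at least $\gamma/2-3/q$.*

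*Proof.* We first compute the linear part of the risk. If $G\sim\mathcal N(\theta,1)$, then $\mathbb E\sin G=e^{-1/2}\sin\theta$. Each coordinate is selected with probability $1/q$. Therefore, with the sine applied coordinatewise,

$$\tfrac12\mathbb E_{\mu_\sigma}[g(Z)]=\frac{2\gamma}{\sqrt d}\sin\theta(\sigma)=\gamma\bar v_\sigma+\zeta_\sigma,$$

where

$$\bar v_\sigma=\frac1{\sqrt D}\sum_{a'\in\sigma}v_{a'},\qquad\zeta_\sigma=\frac{2\gamma}{\sqrt d}\big(\sin\theta(\sigma)-\theta(\sigma)\big).$$

Next we bound the optimal risk from above. Let $w_\sigma=\bar v_\sigma/\|\bar v_\sigma\|$, and let $F_\sigma$ be the event that $\langle v_{a'},w_\sigma\rangle>t$ for some $a'\notin\sigma$. Outside $F_\sigma$, the point $w_\sigma$ lies in $\mathcal C_z$ for all $z$ in the support of $\mu_\sigma$. Hence

$$\min_{\mathcal W}L_{\mu_\sigma}\le-\gamma\|\bar v_\sigma\|+\|\zeta_\sigma\|+\tfrac12\mathbf 1_{F_\sigma}.\tag{12}$$

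To bound $L_{\mu_\sigma}(w)$ from below, we keep only the constraint of the decoy. The distance from $w$ to its halfspace is $r=(\langle v_a,w\rangle-t)_+/\|v_a\|\le1$. This constraint is absent with probability

$$\pi_{\sigma,a}=\mu_\sigma\{z:h_a(x)\in H\}.$$

The expected penalty is therefore at least $\phi_\beta(r)-\pi_{\sigma,a}/2$. We claim that

$$\phi_\beta(r)\ge\gamma\sqrt D\,\big(\langle v_a,w\rangle-t\big)-\frac{\gamma^2D\|v_a\|^2}{2\beta}-\|v_a\|\mathbf 1\{\|v_a\|>2\}.\tag{13}$$

Note that $\gamma\sqrt D\le1/8$. If $\|v_a\|\le2$, then (13) follows by taking $p=\gamma\sqrt D\|v_a\|$ in Definition 1. If $\|v_a\|>2$, the right side of (13) is negative.

Combining (12) and (13), and using $t\sqrt D=1/8$, we obtain (11) with

$$\begin{aligned}\Psi(\sigma,a)={}&\gamma\|\bar v_\sigma\|-2\|\zeta_\sigma\|-\frac\gamma8-\frac{\gamma^2D\|v_a\|^2}{2\beta}\\&-\|v_a\|\mathbf 1\{\|v_a\|>2\}-\frac{\pi_{\sigma,a}}2-\frac{\mathbf 1_{F_\sigma}}2.\end{aligned}$$

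The Appendix shows that

$$\mathbb E\|\bar v_\sigma\|\ge1-\frac1d,\qquad\mathbb E\|\zeta_\sigma\|\le\frac\gamma6,\tag{14}$$

$$\mathbb E\big[\|v_a\|\mathbf 1\{\|v_a\|>2\}\big]\le\frac1q,\qquad\mathbb E[\pi_{\sigma,a}]\le\frac1q,\qquad\Pr(F_\sigma)\le\frac1q.\tag{15}$$

In addition, $\mathbb E\|v_a\|^2=1$, and $D\le\beta\sqrt q$ gives $\gamma D/(2\beta)\le1/(16\sqrt e)\le1/24$. Therefore

$$\mathbb E[\Psi(\sigma,a)]\ge\gamma\Big(1-\frac13-\frac18-\frac1{24}\Big)-\frac3q=\frac\gamma2-\frac3q.\qquad∎$$

*Proof of Proposition 2.* Fix a dictionary and a learning algorithm, which may depend on the dictionary. Draw $\sigma$ uniformly, draw $a$ uniformly outside $\sigma$, and run the algorithm on $S\sim R_\tau$, where $\tau=\sigma\cup\{a\}$.

The law of $(S,W)$ depends on $(\sigma,a)$ only through $\tau$. Hence, given $(\tau,W)$, the decoy $a$ is uniform on $\tau$. Since

$$\sum_{a\in\tau}\Big(Dv_a-\sum_{a'\in\tau\setminus\{a\}}v_{a'}\Big)=0,$$

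the last term of (11), evaluated at $w=W$, has mean zero. The expected excess risk in this experiment is thus at least $\mathbb E_{\sigma,a}[\Psi(\sigma,a)]$.

Given $\sigma$, the sample in this experiment has law $\bar R_\sigma$. The excess risk always lies in $[0,2]$. Consequently, if the sample is instead drawn from $Q_\sigma$, the expected excess risk, averaged over $\sigma$, is at least

$$\mathbb E_{\sigma,a}[\Psi(\sigma,a)]-2\,\mathbb E_\sigma\big[\mathrm{TV}(Q_\sigma,\bar R_\sigma)\big].\tag{16}$$

This quantity does not depend on the algorithm. By Lemmas 6 and 7, its expectation over the dictionary is at least $\gamma/2-11/q$, which is at least $\gamma/4$ for large $q$.

Fix a dictionary for which (16) is at least $\gamma/4=1/(32\sqrt{eq})$. For the corresponding loss (6), every algorithm has at least this expected excess risk under some pair $(\mu_\sigma,Q_\sigma)$. ∎

**Remark 3.** The construction balances two requirements on the dictionary. It must be small enough that a good solution avoids all the constraints, which requires $\log M\lesssim qs/D$. It must also be large enough to hide the decoy from any $k$ samples, and by (9) this holds once $\log M\gtrsim ks/D+k\log q$. Both requirements can be met when $k$ is a small constant multiple of $q$. This is why no logarithmic factor is lost in (1).

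## V. Strong Convexity and Independent Blocks

### A. Strongly Convex Losses

In this subsection only, $\mathcal W$ may be a ball of any radius. We consider losses that are $\alpha$-strongly convex and whose subgradients on $\mathcal W$ have norm at most one. With $n$ independent samples, the empirical risk minimizer has expected excess risk $O(1/(\alpha n))$ [2].

**Proposition 3.** *For this class of losses and $2\le k\le n$, the minimax excess risk with $k$-wise independent samples is*

$$\Theta\Big(\frac1{\alpha\max\{k,\sqrt n\}}\Big).$$

*Proof.* Empirical risk minimization on the first $k$ samples gives $O(1/(\alpha k))$. For the empirical risk minimizer on all samples, the proof of Lemma 4 applies with no regularizer and with $\alpha$ in place of $\lambda$. It gives $\mathbb E\|\Delta\|\le1/(\alpha\sqrt n)$, which bounds the excess risk.

For the lower bound, let $\ell$ be the loss on the unit ball from the proof of Theorem 2 with $\beta=\infty$. Its minimax excess risk is at least $\varepsilon=c\max\{k,\sqrt n\}^{-1/2}$, where we may assume $c\le1$. The loss

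$$\ell'(w,z)=\tfrac12\big(\ell(w,z)+\tfrac\varepsilon2\|w\|^2\big)$$

is $(\varepsilon/2)$-strongly convex, and its subgradients on the unit ball have norm at most one. Its minimax excess risk is at least $\frac12(\varepsilon-\varepsilon/2)=\varepsilon/4$.

Put $R=\varepsilon/(2\alpha)$. The loss $R\,\ell'(w/R,z)$ on the ball of radius $R$ belongs to the stated class, and its minimax excess risk is at least $R\varepsilon/4=\varepsilon^2/(8\alpha)$. ∎

### B. A Few Independent Blocks

Theorem 2 shows that, for nonsmooth losses, even $\sqrt n$-wise independence gives no improvement over pairwise independence. In contrast, independence between a very small number of large blocks restores the i.i.d. rate. The proof uses iterative localization, as in [21], with a doubly exponential schedule.

**Proposition 4.** *Let $\ell\in\mathcal L_\infty$, $n\ge4$ and $m=\lceil\log_{3/2}\log_2n\rceil$. Let $S_1,\dots,S_m$ be mutually independent blocks, where $S_j$ consists of $\lceil4^{-j}n\rceil$ pairwise independent samples from $\mu$. There is an algorithm that uses these at most $n/3+m$ samples and has expected excess risk $O(n^{-1/2})$.*

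*Proof.* Put $r_0=1$, and for $j\ge1$ put $r_j=2^{-(3/2)^j}$ and $\lambda_j=2^j/(r_j\sqrt n)$. Let $W_0=0$, and let $V_0$ minimize $L_\mu$ over $\mathcal W$. For $j\ge1$, let $W_j$ and $V_j$ minimize, respectively,

$$L_{S_j}(w)+\tfrac{\lambda_j}2\|w-W_{j-1}\|^2\qquad\text{and}\qquad L_\mu(w)+\tfrac{\lambda_j}2\|w-W_{j-1}\|^2$$

over $\mathcal W$. The algorithm outputs $W_m$.

Since $S_j$ is independent of $W_{j-1}$, Lemma 4 gives $\mathbb E\|W_j-V_j\|^2\le r_j^2$. This bound also holds for $j=0$. By optimality of $V_j$,

$$L_\mu(V_j)\le L_\mu(V_{j-1})+\tfrac{\lambda_j}2\|V_{j-1}-W_{j-1}\|^2.$$

Summing over $j$ and using the Lipschitz property at the last step, we obtain

$$\mathbb E[L_\mu(W_m)]-L_\mu(V_0)\le r_m+\frac1{2\sqrt n}\sum_{j=1}^m2^j\,\frac{r_{j-1}^2}{r_j}.$$

Here $r_m\le1/n$. For $j\ge2$ we have $r_{j-1}^2/r_j=2^{-\frac12(3/2)^{j-1}}$, so the sum is bounded by a universal constant. ∎

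## VI. Conclusions

We determined the minimax excess risk of stochastic convex optimization with $k$-wise independent samples, for Lipschitz, smooth and strongly convex losses. Without smoothness, $n$ such samples are worth $\max\{k,\sqrt n\}$ independent ones, up to constants. The lower bound hides a decoy that governs the whole sample but leaves every $k$-dimensional marginal unchanged.

The result concerns the worst case over all $k$-wise independent laws and all dimensions. It does not determine the performance of a particular hash family, or the optimal rate when the dimension is much smaller than $\varepsilon^{-4}$.

## Appendix: Section IV Details

### A. Regularity of the Tags

The number of tags that select a given coordinate is binomial with mean $n/q\le D$. It is at least $4D$ with probability at most $(e/4)^{4D}\le e^{-D}$.

The number of groups in which two given tags agree is binomial with mean $s/q\ge18\log q$. It exceeds twice its mean with probability at most $e^{-s/(3q)}\le q^{-6}$.

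Since $n\le q^2$ and $D\ge\lfloor\sqrt q\rfloor$, the probability in (7) is at most $de^{-\lfloor\sqrt q\rfloor}+q^{-2}$. This is at most $1/q$ for large $q$.

### B. Size of the Dictionary

With $K$ as in (9), $\delta=1/q$ and $|\mathcal Y|=2^{s+B}$, the logarithm of the right side of (3) is at most

$$\frac{4ks}D+4k\log(2q^2)+6k\log(3q^2)+7\log q+O(1).$$

Here we used $\log(2T|\mathcal Y|^k/\delta)=O(q^3)$. For $k\ge2$ and large $q$, the displayed expression is at most $4ks/D+30k\log q$. Since $k\le q/2048$, $s\ge18q\log q$ and $D\le q$,

$$\frac{4ks}D\le\frac d{512D},\qquad30k\log q\le\frac s{512}\le\frac d{512D}.$$

The sum is at most $d/(256D)\le\log M$, so (3) holds.

### C. Estimates for Lemma 7

Both $\bar v_\sigma$ and $v_a$ have law $\mathcal N(0,I_d/d)$. Their squared norms have mean $1$ and variance $2/d$. The inequality $\sqrt x\ge(3x-x^2)/2$, valid for $x\ge0$, gives $\mathbb E\|\bar v_\sigma\|\ge1-1/d$.

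Each coordinate of $\theta(\sigma)$ has law $\mathcal N(0,1/4)$, whose sixth moment is $15/64$. Since $|\sin\theta-\theta|\le|\theta|^3/6$,

$$\mathbb E\|\zeta_\sigma\|^2\le4\gamma^2\cdot\frac{15}{64\cdot36}\le\frac{\gamma^2}{36}.$$

This proves (14).

By the Cauchy–Schwarz and Chebyshev inequalities,

$$\mathbb E\big[\|v_a\|\mathbf 1\{\|v_a\|>2\}\big]\le\sqrt{\Pr(\|v_a\|^2>4)}\le\sqrt{\frac2{9d}}\le\frac1q.$$

Under $\mu_\sigma$, the set $H$ has at most $D+1$ elements, and the law of $(x,H)$ does not depend on $h_a$. Thus $\mathbb E[\pi_{\sigma,a}]\le(D+1)/B\le1/q$.

Finally, for $a'\notin\sigma$, the vector $v_{a'}$ is independent of the unit vector $w_\sigma$, so $\langle v_{a'},w_\sigma\rangle\sim\mathcal N(0,1/d)$. A union bound gives

$$\Pr(F_\sigma)\le Me^{-dt^2/2}=Me^{-d/(128D)}\le2e^{-d/(256D)}\le2e^{-s/256}\le\frac1q$$

for large $q$. This proves (15).
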